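# Which Rewards Can Be Learned from Trajectory Preferences? Randomized Exploration and the Necessity of Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear rewards, preference-based reinforcement learning reduces to black-box reinforcement learning (RL) in every Markov decision process. We determine which reward classes can take the place of the linear ones, in a model where outcomes can be gained or lost. The answer is a scale-sensitive linear dimension $d(\varepsilon)$. In the worst case over known dynamics and horizons, the number of comparisons needed for accuracy $\Theta(\varepsilon)$ lies between $\Omega(d(\varepsilon)/\varepsilon^2)$ and $\tilde O(d(\varepsilon)^3/\varepsilon^2)$. Whenever this is polynomial, a posterior sampling algorithm learns in every unknown environment with polynomially many labels and RL calls. Every such class is uniformly close to a linear space of dimension $\tilde O(d(\varepsilon)^2)$. Finally, even in two-step environments, any efficient black-box reduction yields a kernel approximation of polynomial norm. This excludes some classes of small eluder dimension.

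## 1 Introduction

In reinforcement learning from human feedback (RLHF), an agent learns from an annotator's choices between pairs of trajectories (Christiano et al., 2017). The usual recipe fits a reward model to these labels and passes it to an RL solver. Schlaginhaufen, Ouhamma and Kamgarpour (2025) proved that a version of this recipe works in every Markov decision process (MDP), provided the reward is linear in $d$ known features. Calling the solver on Gaussian random rewards, they find an $\varepsilon$-optimal policy in $\tilde O(d^3/\varepsilon^2)$ rounds. For bounded returns, this number depends on neither the dynamics nor the horizon. For linear bandits, Gopalan (2026) has since obtained minimax regret by randomized exploration.

Practical reward models are nonlinear, and here the theory consists mainly of sufficient conditions. Chen et al. (2022) and Wang et al. (2023) assume that trajectory returns have small eluder dimension (Russo and Van Roy, 2013). The former use optimistic planning, and the latter intercept the episodes of a robust RL algorithm. Wu and Sun (2024) prove Bayesian guarantees for Thompson sampling. Ben Yahmed et al. (2026) study general classes in bandits, and Pavlovic et al. (2026) study kernel MDPs. Chen et al. (2025) give upper bounds under a coverability assumption on the dynamics, and an example that separates trajectory-level from per-step feedback exponentially.

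Two questions remain. Which reward classes can be learned from preferences with no assumption on the dynamics? For which of them is a black-box RL solver enough?

**Contributions.** We answer both questions for bounds that grow sublinearly with the horizon.

- We introduce the *span dimension* and show that it characterizes the label complexity, up to a polynomial, at each accuracy (Theorem 4.1).
- One randomized algorithm reduces RLHF to black-box RL for every polynomially learnable class (Theorem 3.1 and Corollary 4.3). It needs no convexity, parametrization or entropy assumption.
- Every such class is approximately linear (Theorem 4.2), and $\sqrt T$ regret in all MDPs forces exact linearity (Corollary 4.4).
- Black-box reductions force approximate linearity even if their cost may depend arbitrarily on the horizon (Theorem 4.5).

## 2 Preliminaries

**Notation.** Let $\mathcal X$ be a measurable space of *outcomes*, and let $\mathcal B$ be the set of signed measures on $\mathcal X$ with total variation norm at most one. We write $\langle f,m\rangle=\int f\,dm$. Constants in $O(\cdot)$ are universal, and $\tilde O$ also hides logarithms.

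**Setting.** The unknown reward $r^*$ belongs to a known class $\mathcal R$ of measurable functions $\mathcal X\to[-1,1]$. An MDP $\mathcal M$ has discount $\gamma$ and effective horizon $H_\gamma=(1-\gamma)^{-1}$. Each state–action pair has a known outcome $x(s,a)$ and a known sign $w(s,a)\in\{1,-1,0\}$, which says whether the outcome is gained, lost or absent. Its reward is $w(s,a)\,r^*(x(s,a))$. We call $\mathcal M$ *unsigned* if $w\ge0$.

For a trajectory $\tau$ and a policy $\pi$, put
$$\mu_\tau=(1-\gamma)\sum_{h\ge0}\gamma^h w(s_h,a_h)\,\delta_{x(s_h,a_h)},\qquad \mu_\pi=\mathbb E_{\tau\sim\pi}\,\mu_\tau .$$
Both lie in $\mathcal B$. For bounded $f$, let $V_f^\pi=\langle f,\mu_\pi\rangle$ and $V_f^*=\sup_\pi V_f^\pi$. Linear functions on the unit ball give the model of Schlaginhaufen et al. with bounded returns. There, as for any class of odd functions on a ball, the signs can be absorbed into the outcomes.

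**Preference model.** A query on $(\tau,\tau')$ returns an independent label $y\in\{0,1\}$ with mean $\sigma(\langle r^*,\mu_\tau-\mu_{\tau'}\rangle)$, where $\sigma(z)=1/(1+e^{-z})$.

**Interaction protocol.** In one round, the learner executes two policies and queries the resulting pair once. Algorithm 1 follows this protocol. In Section 4, learners may also query any two trajectories they have seen, repeatedly.

**RL oracle.** Given a bounded $f$ and $\varepsilon>0$, the oracle $\mathsf A(f,\varepsilon)$ returns a policy $\pi$. Conditionally on the past, $V_f^*-V_f^\pi\le\varepsilon$ with probability at least $0.99$. A *black-box reduction* accesses the dynamics only through returned policies and its own rollouts.

**Suboptimality.** Let $\mathsf{SubOpt}(\pi)=V^*_{r^*}-V^\pi_{r^*}$. A learner *achieves accuracy* $\varepsilon$ if, for every $r^*\in\mathcal R$, its output has suboptimality at most $\varepsilon$ with probability at least $3/4$. Regret is the sum over rounds of the average suboptimality of the two executed policies.

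**Definition 2.1 (Span dimension).** A function $r$ is *$\varepsilon$-spanned* by $r_1,\dots,r_k$ if some $a\in\mathbb R^k$ satisfies
$$\sum_j a_j=1,\qquad \|a\|_2\le1,\qquad \Big\|r-\sum_j a_jr_j\Big\|_\infty\le\varepsilon .$$
A list is *$\varepsilon$-independent* if no member is $\varepsilon$-spanned by the others. The span dimension $d(\varepsilon)\ge1$ is the supremum of the lengths of $\varepsilon$-independent lists in $\mathcal R$.

The norm constraint is borrowed from volumetric spanners (Hazan and Karnin, 2016). By duality, $d(\varepsilon)$ is a relative of the star number (Hanneke and Yang, 2015; Foster et al., 2021), with signed measures in place of points.

A $d$-dimensional linear class has $d(\varepsilon)\le4d+4$. A Sobolev ball of any order $s>k/2$ on the $k$-torus has $d(\varepsilon)$ polynomial in $1/\varepsilon$. Both facts follow from Lemma E.3.

## 3 Randomized exploration for general reward classes

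### 3.1 Algorithm

**Covered rewards.** For a finitely supported distribution $\nu$ on $\mathcal R$ and a bounded function $c$, define $\|m\|_{\nu,c}^2=\mathbb E_{r\sim\nu}\langle r-c,m\rangle^2$ and
$$\mathsf{Cov}_\varepsilon(\nu,c)=\Big\{r\in\mathcal R:\ |\langle r-c,m\rangle|\le\varepsilon+30\sqrt{d(\varepsilon)}\,\|m\|_{\nu,c}\ \text{ for all }m\in\mathcal B\Big\}.$$
This set plays the role of a covariance ellipsoid. It does not depend on the MDP, and its $\nu$-mass is at least $199/200$ (Lemma E.2).

**Tilting the posterior.** A posterior can concentrate on rewards that all undervalue the optimal policy, which is then never tried. To prevent this, we slightly increase the weight of every reward that is not covered.

**Algorithm 1 (coverage-tilted posterior sampling).**

*Input:* $T$ and scales $1\ge\varepsilon_1\ge\varepsilon_2\ge\varepsilon_3>0$.

*Initialize:* Let $\mathcal N\subseteq\mathcal R$ be the $3\varepsilon_3$-net from Theorem 4.2, and let $\nu_1$ be uniform on it. Put $\Lambda=\log|\mathcal N|+4T\varepsilon_3^2+10$ and $\alpha=\min\{1,100\Lambda/T\}$.

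For $t=1,\dots,T$:

1. Let $\bar r_t$ be the mean of $\nu_t$. Let $\nu_t'$ be $\nu_t$ conditioned on $\mathsf{Cov}_{\varepsilon_2}(\nu_t,\bar r_t)$.
2. Draw $r_t\sim\nu_t'$. Compute $\pi_t=\mathsf A(r_t-\bar r_t,\varepsilon_2)$ and $\pi_t'=\mathsf A(\bar r_t-r_t,\varepsilon_2)$.
3. Roll out $\tau_t\sim\pi_t$ and $\tau_t'\sim\pi_t'$, and obtain the label $y_t$.
4. With $U_t=\mathcal N\setminus\mathsf{Cov}_{\varepsilon_1}(\nu_t',\bar r_t)$ and $p_t(r)=\sigma(\langle r,\mu_{\tau_t}-\mu_{\tau_t'}\rangle)$, update
$$\nu_{t+1}(r)\propto\nu_t(r)\,\big(1+\alpha\mathbf 1\{r\in U_t\}\big)\,e^{-(p_t(r)-y_t)^2}.$$

*Output:* $\hat\pi=\mathsf A(\bar r_t,\varepsilon_2)$ for a uniformly random $t\le T$.

### 3.2 Theoretical result

**Theorem 3.1.** *Let $d_i=d(\varepsilon_i)<\infty$. In every MDP and for every $r^*\in\mathcal R$, with probability at least $3/4$,*
$$\mathsf{SubOpt}(\hat\pi)=O\left(\varepsilon_1+\sqrt{d_1}\,\varepsilon_2+\sqrt{d_1d_2}\,\varepsilon_3+\sqrt{\frac{d_1d_2d_3\log(2/\varepsilon_3)}{T}}\right).$$

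Each scale is multiplied only by dimensions at coarser scales. We can therefore choose, in order,
$$\varepsilon_1=\varepsilon,\qquad \varepsilon_2=\varepsilon/\sqrt{d_1},\qquad \varepsilon_3=\varepsilon/\sqrt{d_1d_2}.$$
Then $T=\tilde O(d_1d_2d_3/\varepsilon^2)$ rounds give accuracy $O(\varepsilon)$. This is polynomial whenever $d(\cdot)$ is polynomial in $1/\varepsilon$, whatever the degree.

**Comparison with prior work.** For linear classes the bound is $O(\sqrt{d^3\log T/T})$, which recovers the suboptimality rate of Schlaginhaufen et al. for bounded returns. Tilting a posterior is the idea behind Feel-Good Thompson sampling (Zhang, 2022), whose potential argument we follow. That method tilts by the optimal value $V_r^*$, which takes an RL call per hypothesis to evaluate. Our tilt needs no RL calls. It resembles the reweighting of violated constraints in Clarkson (1995).

**Proof idea.** One potential shows that the posterior predicts well on the executed policies, and that the true reward is usually covered. Coverage at scale $\varepsilon_2$ turns the first fact into agreement among sampled rewards on *all* policies. Coverage at scale $\varepsilon_1$ extends this agreement to the true reward. See Appendix A.

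### 3.3 Practical limitations

Algorithm 1 is efficient in labels, rollouts and RL calls. Its own computation runs over a net that may be exponentially large, so we do not claim polynomial running time.

## 4 The limits of learning from preferences

### 4.1 Label complexity

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$, and suppose the learner knows the dynamics.*

*(a) In every MDP, $\tilde O(d(\varepsilon)^3/\varepsilon^2)$ labels suffice for accuracy $31\varepsilon$.*

*(b) Let $800\le n\le d(\varepsilon)$ and $H_\gamma\ge3n$. There is a deterministic MDP in which $n/(4\varepsilon^2)$ labels do not suffice for accuracy $\varepsilon/8$.*

*(c) If also $H_\gamma\ge2n^2$, there is a deterministic unsigned MDP in which $n/(4\eta^2)$ labels do not suffice for accuracy $\eta/8$, where $\eta=\varepsilon/n$.*

**Proof idea.** By duality, each reward in an independent list is singled out by a signed measure. Long trajectories realize these measures exactly, which embeds an $n$-armed bandit. For (a), the values of $O(d(\varepsilon))$ random policies determine those of half the remaining candidates. See Appendix B.

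### 4.2 Learnable classes are nearly linear

**Theorem 4.2.** *Let $\varepsilon\in(0,1]$ and $d=d(\varepsilon)<\infty$. Then $\mathcal R$ has a $3\varepsilon$-net in the supremum norm of size at most $2(5/\varepsilon)^{2d}$. Moreover, there are $O(d^2\log(2/\varepsilon))$ members of $\mathcal R$ whose linear span is within $4\varepsilon$ of every $r\in\mathcal R$.*

Together, the three theorems give our main result.

**Corollary 4.3.** *For a sequence of reward classes $(\mathcal R_p)_{p\ge1}$, the following are equivalent.*

1. *For some $c>0$, accuracy $\varepsilon$ is achievable in every known deterministic MDP with $\mathrm{poly}(p,1/\varepsilon)\,H_\gamma^{1-c}$ labels.*
2. *The span dimension of $\mathcal R_p$ is at most $\mathrm{poly}(p,1/\varepsilon)$.*
3. *Algorithm 1 achieves accuracy $\varepsilon$ in every unknown stochastic MDP with $\mathrm{poly}(p,1/\varepsilon)$ labels, rollouts and RL calls.*

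*Each implies that $\mathcal R_p$ is uniformly within $\varepsilon$ of a linear space of dimension $\mathrm{poly}(p,1/\varepsilon)$.*

Approximate linearity alone is not sufficient. The indicators of $N$ points have $d(\varepsilon)=N$ for $\varepsilon<1$, yet they are within $\varepsilon$ of a space of dimension $O(\varepsilon^{-2}\log N)$ (Du et al., 2020; Lattimore et al., 2020). So statement 3 does not follow merely from having the features of Theorem 4.2.

At the parametric rate, linearity is exact and signs are not needed.

**Corollary 4.4.** *Suppose that for every $T$ and every known deterministic unsigned MDP, some learner has expected regret at most $A\sqrt T$ over $T$ rounds, for all $r^*\in\mathcal R$. Then $\mathcal R$ spans a space of dimension at most $\max\{800,(64A)^2\}$.*

The proofs are in Appendix C.

### 4.3 Short horizons

The lower bounds above use long trajectories. For black-box reductions, two transitions already force linear structure.

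**Theorem 4.5.** *Let $\mathcal X$ be finite and $\varepsilon\le1/8$. Consider a reduction that makes at most $T\ge1$ rollouts, at most $n\ge1$ oracle calls, and any finite number of queries. Its oracle is exact and accepts any reward on state–action pairs. Suppose it achieves accuracy $\varepsilon$ in every finite MDP with $\gamma=1/2$ that is absorbed after two transitions.*

*Then there is a map $\phi$ from $\mathcal X$ to a Euclidean unit ball such that every $r\in\mathcal R$ satisfies*
$$\|r-\langle\theta_r,\phi(\cdot)\rangle\|_\infty\le8\varepsilon\quad\text{for some }\theta_r\text{ with }\|\theta_r\|\le230\,T\sqrt n .$$

**Comparison with prior work.** For parities on $\{0,1\}^p$, the theorem gives $T\sqrt n=\Omega(2^{p/2})$ at constant accuracy. Yet the returns in our hard MDPs have combinatorial eluder dimension $O(p^2)$. Thus the eluder-based guarantees of Chen et al. (2022) and Wang et al. (2023) have no general black-box counterpart. An exponential bound also holds for a single leaky ReLU neuron at accuracy of order $p^{-2}$. Appendix D verifies both examples.

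**Proof idea.** We hide one good action among decoys that gain and lose the same outcome. Labels on decoys carry no information, so the rewards sent to the oracle do not depend on $r^*$. These rewards must nevertheless detect the good action, so by duality they can serve as features. Similar duality arguments are used for non-interactive statistical queries and local privacy (Daniely and Feldman, 2019; Edmonds et al., 2020).

## 5 Conclusion

Without assumptions on the dynamics, the span dimension determines which rewards can be learned at a cost sublinear in the horizon. Randomized exploration with an RL oracle learns all of these classes, and all of them are nearly linear. Guarantees for richer reward models must restrict the environments, enrich the feedback, or look inside the RL solver.

We have not determined the best polynomial exponents. When arbitrary polynomial dependence on the horizon is allowed, Theorem 4.5 gives only a necessary condition. We also do not know whether Lipschitz rewards in three or more variables have polynomial span dimension.

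## References

- Ben Yahmed, Abeille, Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Chen, Jia, Rakhlin, Xie (2025). Outcome-based online reinforcement learning: algorithms and fundamental limits.
- Chen, Zhong, Yang, Wang, Wang (2022). Human-in-the-loop: provably efficient preference-based reinforcement learning with general function approximation. ICML.
- Christiano et al. (2017). Deep reinforcement learning from human preferences. NeurIPS.
- Clarkson (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. JACM.
- Daniely, Feldman (2019). Locally private learning without interaction requires separation. NeurIPS.
- DeGroot (1959). Unbiased sequential estimation for binomial populations. Ann. Math. Statist.
- Du, Kakade, Wang, Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? ICLR.
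- Edmonds, Nikolov, Ullman (2020). The power of factorization mechanisms in local and central differential privacy. STOC.
- Foster, Rakhlin, Simchi-Levi, Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning. COLT.
- Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- Hanneke, Yang (2015). Minimax analysis of active learning. JMLR.
- Hazan, Karnin (2016). Volumetric spanners: an efficient exploration basis for learning. JMLR.
- Kane, Lovett, Moran, Zhang (2017). Active classification with comparison queries. FOCS.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. ICML.
- Pavlovic, Vakili, Zhao (2026). Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
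- Schlaginhaufen, Ouhamma, Kamgarpour (2025). Efficient preference-based reinforcement learning: randomized exploration meets experimental design. NeurIPS.
- Wang, Liu, Jin (2023). Is RLHF more difficult than standard RL? NeurIPS.
- Wu, Sun (2024). Making RL with preference-based feedback efficient via randomization. ICLR.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.

## A Proof of Theorem 3.1

Define the seminorm
$$\|f\|_{\mathcal M}=\tfrac12\sup_{\pi,\pi'}\langle f,\mu_\pi-\mu_{\pi'}\rangle\le\|f\|_\infty .$$
Let $r^\circ\in\mathcal N$ be within $3\varepsilon_3$ of $r^*$. Write $\mathbb E_t$ for expectation given the rounds before $t$. By Theorem 4.2,
$$\sqrt{\Lambda/T}=O\Big(\varepsilon_3+\sqrt{d_3\log(2/\varepsilon_3)/T}\Big).\tag{1}$$
If $100\Lambda>T$, the claim is trivial because $\mathsf{SubOpt}\le2$. So assume $\alpha=100\Lambda/T$.

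*Step 1 (potential).* Put $\Delta_t(r)=p_t(r)-p_t(r^*)$, $\xi_t=y_t-p_t(r^*)$ and $e_t=\mathbb E_t\mathbb E_{r\sim\nu_t}\Delta_t(r)^2$. The squared loss of $r$ minus that of $r^*$ is
$$\ell_t(r)=\Delta_t(r)^2-2\Delta_t(r)\xi_t .$$
Given the trajectories, Hoeffding's lemma yields
$$\mathbb E\,e^{-\ell_t(r)}\le e^{-\Delta_t(r)^2/2}\le1-\tfrac14\Delta_t(r)^2,\qquad \mathbb E\,e^{\ell_t(r^\circ)}\le e^{3\Delta_t(r^\circ)^2/2}\le e^{4\varepsilon_3^2}.$$
The last step uses $|\Delta_t(r^\circ)|\le3\varepsilon_3/2$.

Applying Lemma E.2 to $\nu_t$ and to $\nu_t'$ gives $\nu_t(U_t)\le1/100$. Hence the normalizer $Z_t=\mathbb E_{r\sim\nu_t}[(1+\alpha\mathbf 1\{r\in U_t\})e^{-\ell_t(r)}]$ satisfies
$$\mathbb E_tZ_t\le\exp(\alpha/100-e_t/4).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $0.98$,
$$\sum_t\log Z_t\le\Lambda-\tfrac14\sum_te_t+\log100,\qquad \sum_t\ell_t(r^\circ)\le4T\varepsilon_3^2+\log100 .$$

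Let $n^\circ$ count the rounds with $r^\circ\in U_t$. The update rule gives
$$1\ge\nu_{T+1}(r^\circ)=\frac{(1+\alpha)^{n^\circ}\,e^{-\sum_t\ell_t(r^\circ)}}{|\mathcal N|\prod_tZ_t}.$$
Since $\log(1+\alpha)\ge\alpha/2$, it follows that
$$\tfrac\alpha2\,n^\circ+\tfrac14\sum_te_t\le2\Lambda .$$
Thus $n^\circ\le T/25$, and at most $T/25$ rounds have $e_t>200\Lambda/T$. Call a round *good* if $r^\circ\notin U_t$ and $e_t\le200\Lambda/T$.

*Step 2 (sampled rewards agree on all policies).* Let $m_t=(\mu_{\pi_t}-\mu_{\pi_t'})/2\in\mathcal B$. On $[-2,2]$ we have $\sigma'\ge1/10$. By Jensen's inequality over the trajectories, and because the mean minimizes the second moment,
$$e_t\ge\tfrac1{25}\,\mathbb E_t\|m_t\|^2_{\nu_t,r^*}\ge\tfrac1{25}\,\mathbb E_t\|m_t\|^2_{\nu_t,\bar r_t}.$$
Given $r_t$, both oracle calls succeed with probability at least $1/2$. In that case, since $r_t\in\mathsf{Cov}_{\varepsilon_2}(\nu_t,\bar r_t)$,
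$$\|r_t-\bar r_t\|_{\mathcal M}\le\langle r_t-\bar r_t,m_t\rangle+\varepsilon_2\le2\varepsilon_2+30\sqrt{d_2}\,\|m_t\|_{\nu_t,\bar r_t}.$$
The left side does not depend on the oracle's randomness. Squaring and averaging therefore gives
$$W_t^2:=\mathbb E_{r\sim\nu_t'}\|r-\bar r_t\|_{\mathcal M}^2\le8\varepsilon_2^2+3600\,d_2\,\mathbb E_t\|m_t\|^2_{\nu_t,\bar r_t}=O(\varepsilon_2^2+d_2e_t).$$

*Step 3 (the true reward agrees with them).* Every $m=(\mu_\pi-\mu_{\pi'})/2$ satisfies $\|m\|_{\nu_t',\bar r_t}\le W_t$. In a good round, $r^\circ\in\mathsf{Cov}_{\varepsilon_1}(\nu_t',\bar r_t)$, so
$$\|r^*-\bar r_t\|_{\mathcal M}\le3\varepsilon_3+\varepsilon_1+30\sqrt{d_1}\,W_t=O\Big(\varepsilon_1+\sqrt{d_1}\,\varepsilon_2+\sqrt{d_1d_2\Lambda/T}\Big).$$
If the final oracle call succeeds, then $\mathsf{SubOpt}(\hat\pi)\le2\|r^*-\bar r_t\|_{\mathcal M}+\varepsilon_2$. The total failure probability is at most $0.02+0.08+0.01$. Now use (1). ∎

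## B Proof of Theorem 4.1

### B.1 Upper bound

Let $d=d(\varepsilon)$, and take the $3\varepsilon$-net from Theorem 4.2. Choose an $\varepsilon$-optimal policy for each net point. The resulting set $\Pi$ contains a policy that is $7\varepsilon$-optimal for $r^*$. Fix a policy $\pi_0$ and put $m_\pi=(\mu_\pi-\mu_{\pi_0})/2$.

*Step 1 (measuring a policy).* We use truncated inverse binomial sampling (DeGroot, 1959). Given $J$ labels of a pair with return difference $z$, put
$$\hat z=\sum_{j\le J}\frac1j\Big(\prod_{i\le j}y_i-\prod_{i\le j}(1-y_i)\Big).$$
With $p=\sigma(z)\in[0.1,0.9]$, we have $z=\sum_{j\ge1}(p^j-(1-p)^j)/j$. So $\hat z$ has bias $O(0.9^J)$, and $|\hat z|\le1+\log J$. By Hoeffding's inequality, averaging over fresh rollouts of $(\pi,\pi_0)$ estimates $\langle r^*,m_\pi\rangle$ to within $\zeta$. For failure probability $\delta$, this takes $\tilde O(\zeta^{-2}\log(1/\delta))$ labels.

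*Step 2 (one phase).* Initially all of $\Pi$ is unresolved. Draw $k=4d$ unresolved policies independently and uniformly, and measure each to within $\zeta=\varepsilon/(2\sqrt k)$. Let $\mathcal V$ be the set of rewards in $\mathcal R$ that match all $k$ estimates to within $\zeta$. Declare $\pi$ *resolved* if $\langle r,m_\pi\rangle$ varies by at most $6\varepsilon$ over $\mathcal V$, and record one of these values as its score.

*Step 3 (half the policies are resolved).* In a list $m_1,\dots,m_{k+1}\in\mathcal B$, call $i$ *free* if some $r_i\in\mathcal R$ satisfies
$$|E_{ii}|>3\varepsilon,\qquad\sum_{j\ne i}E_{ij}^2\le\varepsilon^2,\qquad\text{where }E_{ij}=\langle r_i-r^*,m_j\rangle .$$
Let $I$ be the set of free indices. By averaging, at least half of the $j\in I$ have $\sum_{i\in I\setminus\{j\}}E_{ij}^2\le2\varepsilon^2$. The corresponding rewards $r_j$ are $\varepsilon$-independent, since spanning would imply $|E_{jj}|\le\varepsilon+\sqrt2\,\varepsilon$. Hence $|I|\le2d$.

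If the estimates are accurate, a policy that stays unresolved is free when appended to the sample. By exchangeability, the expected fraction of such policies is at most $2d/(k+1)<1/2$.

Run $\lceil\log_2|\Pi|\rceil+4$ phases, with total estimation failure probability $1/16$. With probability at least $7/8$, every policy is then resolved and has score within $6\varepsilon$ of $\langle r^*,m_\pi\rangle$. The policy with the best score is $(24\varepsilon+7\varepsilon)$-optimal. There are $\tilde O(d)$ phases, and each uses $\tilde O(d^2/\varepsilon^2)$ labels. ∎

### B.2 Lower bounds

Let $r_1,\dots,r_n$ be $\varepsilon$-independent.

*Step 1 (dual measures).* Fix $j$. The admissible coefficient vectors $a$ form a compact convex set. Apply the minimax theorem to this set and to the convex hull of $\{\pm(r_i(x))_{i\le n}:x\in\mathcal X\}$. We obtain $m_j\in\mathcal B$ such that
$$\Big\langle r_j-\sum_{i\ne j}a_ir_i,\ m_j\Big\rangle>\varepsilon\quad\text{for every admissible }a.$$
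By Carathéodory's theorem, $m_j$ needs at most $n+1$ atoms.

Let $b_j$ be the average of $\langle r_i,m_j\rangle$ over $i\ne j$. Put $E_{ij}=\langle r_i,m_j\rangle-b_j$ and $v=(E_{ij})_{i\ne j}$. The vector $a=\mathbf 1/(n-1)+v/(\sqrt2\|v\|_2)$ is admissible, where the second term is omitted if $v=0$. Therefore $E_{jj}>\varepsilon+\|v\|_2/\sqrt2$. After scaling $m_j$ down, we have
$$E_{jj}=\varepsilon,\qquad\sum_iE_{ij}^2\le3\varepsilon^2 .$$

*Step 2 (removing the offsets).* Relabel so that $|b_n|$ is largest. Put $\beta_j=b_j/b_n$, or $\beta_j=0$ if $b_n=0$. Let $\tilde m_j=(m_j-\beta_jm_n)/2\in\mathcal B$. Then
$$G_{ij}:=\langle r_i,\tilde m_j\rangle=(E_{ij}-\beta_jE_{in})/2,$$
and every column of $G$ has norm at most $\sqrt3\,\varepsilon$. The set $I=\{i:|E_{in}|\le\varepsilon/2\}$ has at least $n-12$ elements, and $G_{ii}\ge\varepsilon/4$ for $i\in I$.

*Step 3 (the MDP).* A probability vector $q$ on at most $H_\gamma$ symbols has an entry $q(z)\ge1-\gamma$. So $q=(1-\gamma)\delta_z+\gamma q'$ for a probability vector $q'$ on the same symbols. Iterating gives $q=(1-\gamma)\sum_h\gamma^h\delta_{z_h}$.

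Each $\tilde m_j$ is a mixture of at most $2n+3\le H_\gamma$ symbols, namely signed outcomes and one blank. It therefore equals $\mu_{\tau_j}$ for some sequence $\tau_j$. Let the first action select $j\in[n]$, after which the MDP follows $\tau_j$.

*Step 4 (information).* A policy is a distribution $\pi$ on $[n]$, and $\|G\pi\|_2^2\le3\varepsilon^2$. To be $\varepsilon/8$-optimal for $r_i$ with $i\in I$, it needs $(G\pi)_i\ge\varepsilon/8$. This can hold for at most $192$ indices.

Consider a learner with at most $Q\le n/(4\varepsilon^2)$ queries. Let $P_i$ be the law of its run under $r_i$, and $P_0$ the law when labels are fair coins. Since $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\sigma(z)))\le z^2/8$, the chain rule gives
$$\sum_i\mathrm{KL}(P_0\|P_i)\le\frac Q8\max_{j,j'}\sum_i(G_{ij}-G_{ij'})^2\le\frac{3n}8 .$$
By Pinsker's inequality, the success probability averaged over $i\in I$ is at most
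$$\frac{192}{|I|}+\sqrt{\frac{3n}{16|I|}}<\frac34 .$$
This proves (b).

*Step 5 (no signs).* Replace $\tilde m_j$ by
$$q_j=\frac1n\Big(\tilde m_j^++\sum_{l\ne j}\tilde m_l^-\Big)=\frac{\tilde m_j}n+\frac1n\sum_l\tilde m_l^- .$$
This measure is nonnegative, has mass at most one, and has at most $n(n+1)$ atoms. So Step 3 realizes it in an unsigned MDP. All return differences are divided by $n$, and Step 4 proves (c). ∎

## C Proofs of Theorem 4.2 and the corollaries

**Theorem 4.2.** Apply Lemma E.1 with $k=2d$ to the uniform distribution on a finite nonempty set $S\subseteq\mathcal R$. It shows that some $2d$ members of $S$, with repetitions allowed, $\varepsilon$-span at least half of $S$.

Suppose that the pairwise distances in $S$ exceed $3\varepsilon$. The approximants of the spanned half are then $\varepsilon$-separated. They have norm at most $1+\varepsilon$ and lie in a space of dimension at most $2d$. Comparing volumes gives
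$$|S|/2\le\big(1+2(1+\varepsilon)/\varepsilon\big)^{2d}\le(5/\varepsilon)^{2d}.$$
A maximal separated set is the required net.

Now start from this net, remove a spanned half, and repeat. After $O(d\log(2/\varepsilon))$ repetitions nothing remains. The $O(d^2\log(2/\varepsilon))$ functions used span a space within $\varepsilon$ of the net, hence within $4\varepsilon$ of $\mathcal R$. ∎

**Corollary 4.3.** Assume statement 1, and let $800\le n\le d(\varepsilon)$. Theorem 4.1(b) with $H_\gamma=3n$ gives $n/(4\varepsilon^2)\le\mathrm{poly}(p,1/\varepsilon)(3n)^{1-c}$, which proves statement 2. Theorem 3.1 shows that 2 implies 3, and 3 trivially implies 1. The last claim follows from Theorem 4.2. ∎

**Corollary 4.4.** Any $n\ge800$ linearly independent members of $\mathcal R$ are $\varepsilon$-independent for all small $\varepsilon$. Choose such an $\varepsilon$ so that $T=n/(4\eta^2)$ is an integer, where $\eta=\varepsilon/n$. Run the learner in the MDP of Theorem 4.1(c), and output one of its $2T$ policies at random. For some $r^*$, the expected suboptimality is at least $\eta/32$. It is also at most $A/\sqrt T$, so $A\ge\sqrt n/64$. ∎

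## D Proof of Theorem 4.5

Add a blank outcome $\bot$, which has sign zero, and set $r(\bot)=0$. Put $\bar{\mathcal X}=\mathcal X\cup\{\bot\}$ and $\rho=\varepsilon/(20T)$.

*Step 1 (the MDPs).* The initial state has sign zero and $K$ actions, where $K$ is large. Action $a$ draws $(x,x')$ from a law $J_a$ on $\bar{\mathcal X}^2$. The MDP visits the state $(a,1,x)$, where $x$ is lost. It is then absorbed in $(a,2,x')$, where $x'$ is gained. Later actions affect neither transitions nor outcomes. The return is $(r(x')-r(x))/4$.

A *decoy of type* $(x,y,y')$ draws $(x,x)$ with probability $1-\rho$, and $(y,y')$ with probability $\rho$.

For any reward submitted to the oracle, the optimal value after action $a$ has the form $\mathbb E_{J_a}[u_a(x)+v_a(x')]$. The functions $u_a,v_a$ depend only on the submitted reward. The oracle returns an optimal policy, breaking ties by the lowest action index.

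*Step 2 (each call defines bounded tests).* Fix a submitted reward and an action $a$, and drop the subscript. Put
$$M=\max_x\,(u+v)(x),\qquad\omega=\max u+\max v-M\ge0 .$$
The best decoy type for $a$ has value $M+\rho\omega$. Call this number the *score* of $a$.

Define $h=(v-\max v+\omega)_+/\omega\in[0,1]$, with $h=0$ if $\omega=0$. Then
$$v\le\max v-\omega+\omega h,\qquad u\le\min\{\max u,\ M-v\}=\max u-\omega h .$$
With the test $g=h-h(\bot)$, which is bounded by one, we obtain
$$u(x)+v(x')\le M+\omega\,\big(g(x')-g(x)\big).\tag{2}$$

*Step 3 (a null run).* Make every action a decoy of an independent uniform type, and answer all queries by fair coins. For each call, order the actions by decreasing score, breaking ties by index. Call the first $\lceil K/(50n)\rceil$ actions *leading*. We claim that, with probability at least $0.99$, every call has a leading action whose type attains its score.

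Fix the coins and the reduction's random seed, including the randomness of its policies. The reduction receives at most $n+T$ further replies, each with at most $K|\bar{\mathcal X}|^2$ possible values. So only $n(K|\bar{\mathcal X}|^2)^{n+T}$ different rewards can ever be submitted. For each of them, the claim fails with probability at most $(1-|\bar{\mathcal X}|^{-3})^{K/(50n)}$. A union bound proves the claim for large $K$.

Let $a^*$ be an independent uniform action. Let $g_i$ be the test defined by call $i$ and action $a^*$ in the null run, with $g_i=0$ if there is no such call. The law of these tests does not depend on the true reward.

*Step 4 (planting a good action).* Take $r\in\mathcal R$ and $m\in\mathcal B$ with $\langle r,m\rangle=8\varepsilon$. Complete $m^-$ and $m^+$ to probability measures by adding mass at $\bot$, and replace $J_{a^*}$ by their product. Under $r$, the action $a^*$ has value $2\varepsilon$, while every decoy has value at most $\rho/2$.

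Couple the real run with the null run. For large $K$, with probability at least $0.9$, all of the following hold in the null run:

- The claim of Step 3 holds.
- The action $a^*$ is never leading. This fails with probability at most $0.02+n/K$.
- The action $a^*$ is never executed, and the output gives it probability at most $1/4$. This fails with probability at most $(T+4)/K$.
- No rollout takes the branch of probability $\rho$. This fails with probability at most $0.05$.

Suppose in addition that $\langle g_i,m\rangle\le\rho$ for all $i$. By (2), the value of $a^*$ in each call is at most its score. So the oracle does not return $a^*$ in either run, and its answers agree. All observed returns are zero, so the real labels are fair coins. The two runs therefore coincide, and the output has value at most $\varepsilon/2+\rho/2<\varepsilon$. This is a failure.

The reduction succeeds with probability at least $3/4$. Hence $\Pr[\exists i:\langle g_i,m\rangle>\rho]\ge1/2$. Taking $g=g_i$ for a uniform $i\in[n]$ gives
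$$\mathbb E\langle g,m\rangle^2\ge\rho^2/(2n).$$

*Step 5 (duality).* Let $\phi(x)$ be the random variable $g(x)$, viewed as a vector in $L^2$. These finitely many vectors have norm at most one. Put $B=8\varepsilon\sqrt{2n}/\rho\le230\,T\sqrt n$. Applying Step 4 to scalar multiples of $m$ yields
$$\langle r,m\rangle-B\Big\|\sum_xm(x)\phi(x)\Big\|\le8\varepsilon\qquad\text{for all }r\in\mathcal R,\ m\in\mathcal B .$$
By the minimax theorem, the maximum of the left side over $m$ equals $\min_{\|\theta\|\le B}\|r-\langle\theta,\phi\rangle\|_\infty$. ∎

**Parities.** Let $\chi_u(x)=(-1)^{\langle u,x\rangle}$ for $u,x\in\{0,1\}^p$. Suppose each $\chi_u$ is within $1/2$ of some $\langle\theta_u,\phi\rangle$ with $\|\theta_u\|\le B$. Correlating with $\chi_u$ gives $1/2\le B\|\hat\phi(u)\|$. Parseval's identity gives $\sum_u\|\hat\phi(u)\|^2\le1$. Hence $B\ge2^{p/2-1}$.

Two parities $u,u'$ assign the same return to $(x,x')$ exactly when, over $\mathbb F_2$,
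$$\langle u+u',x+x'\rangle=0\quad\text{and}\quad\langle u,x+x'\rangle\langle u+u',x\rangle=0 .$$
With a blank outcome, there is at most one linear equation. Consider a sequence of trajectories in which each separates a pair that agrees on all earlier ones. Each term enlarges the span of these quadratic polynomials in $(u,u')$. So the sequence has length $O(p^2)$, which is the stated eluder bound.

**Neurons.** Let $\psi(z)=\max\{z,z/2\}$ and $r_{u,b}(x)=\psi\big((\langle u,x\rangle-b)/(p+1)\big)$ for integers $-1\le b\le p+1$. Then
$$r_{u,b-1}-2r_{u,b}+r_{u,b+1}=\frac{\mathbf 1\{\langle u,x\rangle=b\}}{2(p+1)}.$$
So each parity is a linear combination of neurons whose coefficients have $\ell_1$ norm at most $8(p+1)^2$. At $\varepsilon=1/(128(p+1)^2)$, the parity bound gives $T\sqrt n=\Omega(2^{p/2}/p^2)$.

## E Technical results

The first lemma is the leave-one-out argument of Clarkson (1995) and Kane et al. (2017).

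**Lemma E.1.** *Let $r,r_1,\dots,r_k$ be i.i.d. from a finitely supported distribution on $\mathcal R$. The probability that $r$ is not $\varepsilon$-spanned by $r_1,\dots,r_k$ is at most $d(\varepsilon)/(k+1)$.*

*Proof.* Spanning is preserved when functions are added. So, among the $k+1$ samples, those not spanned by the others form an $\varepsilon$-independent list. There are at most $d(\varepsilon)$ of them, and the samples are exchangeable. ∎

**Lemma E.2.** *If $d(\varepsilon)<\infty$, then $\nu(\mathsf{Cov}_\varepsilon(\nu,c))\ge199/200$ for every finitely supported $\nu$ and every bounded $c$.*

*Proof.* Let $k=450\,d(\varepsilon)$. Fix an uncovered $r$ and a measure $m$ that witnesses this. Draw $r_1,\dots,r_k$ independently from $\nu$. By Markov's inequality, with probability at least $1/2$,
$$\sum_j\langle r_j-c,m\rangle^2\le900\,d(\varepsilon)\,\|m\|^2_{\nu,c}.$$
In that case $r$ is not $\varepsilon$-spanned. Otherwise, $\sum_ja_j=1$ and the Cauchy–Schwarz inequality would give
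$$|\langle r-c,m\rangle|\le\varepsilon+\Big|\sum_ja_j\langle r_j-c,m\rangle\Big|\le\varepsilon+30\sqrt{d(\varepsilon)}\,\|m\|_{\nu,c}.$$
By Lemma E.1, the uncovered mass is at most $2/450$. ∎

**Lemma E.3.** *Let $\mathcal R$ lie in the unit ball of a Hilbert space $\mathcal H$ of functions. Suppose that $\|f\|_\infty\le\varepsilon\|f\|_{\mathcal H}$ on a subspace $\mathcal H_0$ of codimension $q$. Then $d(3\varepsilon)\le4q+4$.*

*Proof.* Take $r_1,\dots,r_n\in\mathcal R$ with $n>4q+4$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto
$$\Big\{u:\ \sum_ju_j=0,\ \ \sum_ju_jr_j\in\mathcal H_0\Big\}.$$
Then $\sum_i(1-P_{ii})\le q+1$ and $\sum_i\|\sum_jP_{ij}r_j\|_{\mathcal H}^2\le n$. So fewer than $n/2$ indices have $P_{ii}<1/2$, and fewer than $n/2$ have $\|\sum_jP_{ij}r_j\|^2_{\mathcal H}>2$.

Choose $i$ with neither property, and put $u=Pe_i/P_{ii}$. Then $u_i=1$, $\|u\|_2^2\le2$ and $\|\sum_ju_jr_j\|_\infty\le2\sqrt2\,\varepsilon$. The coefficients $a_j=-u_j$ for $j\ne i$ show that $r_i$ is $3\varepsilon$-spanned by the others. ∎

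For a linear class, take $\mathcal H_0=\{0\}$. For a Sobolev ball, remove the $O(F^k)$ Fourier modes of frequency at most $F$. The remaining functions satisfy $\|f\|_\infty\le C_{s,k}F^{k/2-s}\|f\|_{\mathcal H}$ by the Cauchy–Schwarz inequality.
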